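# The worst-case complexity of the AMQ method for ℓ₁-regularized quadratic problems over sphere constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The AMQ method of Beck and Sharon addresses the minimization of a quadratic form plus the $\ell_1$-norm of a linear map over two spheres. It smooths the penalty with a fixed parameter $\eta$ and solves a reweighted quadratic problem globally at every iteration. We determine its worst-case complexity on this general model, up to absolute constants, in two senses. First, for normalized data and the best fixed $\eta$, reaching a componentwise $\varepsilon$-KKT point of the nonsmooth problem takes $\Theta(\varepsilon^{-3})$ iterations. The upper bound improves the order $\varepsilon^{-7/2}$ implied by the known rate. The lower bound holds for all $\eta$ at once, on an instance with $O(\log(1/\varepsilon))$ variables and penalty terms. Second, the known $O(1/\sqrt{\eta N})$ bound on the smallest gradient norm of the smoothed objective is attained with $O(\log N)$ variables, when the number of penalty terms is unrestricted.

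**Keywords:** iteratively reweighted least squares; alternating minimization; sphere constraints; smoothing; worst-case complexity

**Mathematics Subject Classification:** 90C26, 90C30, 90C60

## 1. Introduction

This paper concerns the problem

$$\min_{\mathbf x=(\mathbf a,\mathbf b)\in\mathcal M}\ F_0(\mathbf x)\equiv\mathbf x^T\mathbf S\mathbf x+\tau_1\|\mathbf H^{\mathbf a}\mathbf a\|_1+\tau_2\|\mathbf H^{\mathbf b}\mathbf b\|_1. \tag{1.1}$$

Here $\mathcal M$ is the product of the unit spheres of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$, the matrix $\mathbf S$ is symmetric, and $\tau_1,\tau_2\ge0$. Beck and Sharon [1] introduced (1.1) as a common model for regularized canonical correlation analysis (CCA) and singular value decomposition (SVD).

Replacing every $|r|$ by $\sqrt{r^2+\eta^2}$ gives a smooth objective $F_\eta$. The AMQ method of [1] repeatedly computes a global minimizer over $\mathcal M$ of a quadratic majorizer of $F_\eta$, using a tight semidefinite relaxation. By [1, Theorem 3.1], its iterates satisfy

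$$\min_{0\le k\le N}\|\nabla_{\mathcal M}F_\eta(\mathbf x^{(k)})\|\le\sqrt{\frac{4(4\|\mathbf S\|+L_\eta)\Delta_\eta}{N+1}}, \tag{1.2}$$

where

$$L_\eta=\frac{\max\{\tau_1\|\mathbf H^{\mathbf a}\|^2,\tau_2\|\mathbf H^{\mathbf b}\|^2\}}{\eta},\qquad \Delta_\eta=F_\eta(\mathbf x^{(0)})-\min_{\mathcal M}F_\eta .$$

The proof of (1.2) credits each global minimization with only the progress of one gradient step. The objective is also far from an arbitrary smooth function. It is therefore natural to ask how much better the method really is.

### 1.1. Earlier work and contribution

AMQ is an iteratively reweighted least squares (IRLS) method. Rates for IRLS on convex problems are given in [2, 3]. Aravkin et al. [4] construct sparse recovery problems on which an IRLS variant fails, and Kümmerle et al. [5] give a one-step lower bound for nuclear norm IRLS. We know of no earlier lower bound for AMQ.

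For nonsmooth problems on compact manifolds, gradient steps on a Moreau smoothing have complexity of order $\varepsilon^{-3}$, up to logarithmic factors [6]. The manifold proximal gradient method needs $O(\varepsilon^{-2})$ convex subproblems [7]. Si et al. [8] obtain $O(\varepsilon^{-2})$ iterations for an ADMM under a compatibility condition. Each of these works uses its own stationarity criterion.

The classical lower bounds for smooth nonconvex optimization use specially designed functions [9] or a dimension polynomial in $1/\varepsilon$ [10]. They do not apply to a method that solves nonconvex subproblems of (1.1) globally. Closer to our construction are the exponentially long descent paths of Nesterov's Chebyshev–Rosenbrock function [11] and of symmetric neural networks [12, 13]. We borrow from them the idea of a chain in which each link moves several times as often as the preceding one. Finding highly accurate KKT points of box-constrained quadratic programs is also known to be CLS-complete [14].

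This paper proves the following results for AMQ with a fixed smoothing parameter and general matrices $\mathbf S,\mathbf H^{\mathbf a},\mathbf H^{\mathbf b}$.

- If $\tau_1,\tau_2\le1$ and $\eta=\varepsilon^{3/2}$, then AMQ reaches a componentwise $\varepsilon$-KKT point of (1.1) within $8\Delta_\eta\varepsilon^{-3}+1$ iterations (Theorem 2.1). For bounded data, (1.2) gives $O(\varepsilon^{-7/2})$.
- The exponent $3$ is optimal. For each small $\varepsilon$, one normalized instance with $O(\log(1/\varepsilon))$ variables and penalty terms forces $\Omega(\varepsilon^{-3})$ iterations for every $\eta>0$ (Theorem 4.1). This number is exponential in the dimensions of the instance.
- On the class $\|\mathbf S\|\le\Delta$, $\Delta_\eta\le\Delta$, $L_\eta\le L$, where $L\ge\Delta$ and the number of penalty terms is unrestricted, (1.2) is tight up to an absolute constant (Theorem 4.2).

An exponentially long path is not enough to match the upper bounds. If each link of a chain loses a fixed fraction of the available decrease, the resulting exponent is too small. We therefore build a quadratic "gear train" that delivers a constant fraction of the decrease to its last wheel, however many wheels it has.

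Section 2 recalls the method and proves the upper bound. Section 3 constructs the gear train on a cube. Section 4 embeds it in (1.1) and derives both lower bounds.

### 1.2. Notation

Unsubscripted norms are Euclidean or spectral. We write $\mathbf H=\operatorname{diag}(\mathbf H^{\mathbf a},\mathbf H^{\mathbf b})$. This matrix has $h$ rows, and $\omega_i\in\{\tau_1,\tau_2\}$ is the weight of row $i$. The orthogonal projection onto the tangent space of $\mathcal M$ at $\mathbf x$ is $\mathcal P_{\mathbf x}$, and $\nabla_{\mathcal M}F(\mathbf x)=\mathcal P_{\mathbf x}\nabla F(\mathbf x)$.

The construction uses a sufficiently small absolute constant $\beta>0$. The symbols $c$, $C$ and $O(\cdot)$ stand for positive absolute constants that do not depend on $\beta$. The constants $c'$ and $C'$ may depend on $\beta$, and are thus absolute once $\beta$ is fixed. All of them may change from line to line.

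## 2. The AMQ method and approximate KKT points

Fix $\eta>0$ and $\mathbf x^{(0)}\in\mathcal M$. A *run* of AMQ is any sequence satisfying

$$z_i^{(k)}=\sqrt{(\mathbf H\mathbf x^{(k)})_i^2+\eta^2},\qquad \mathbf x^{(k+1)}\in\operatorname*{argmin}_{\mathbf x\in\mathcal M}\Big\{\mathbf x^T\mathbf S\mathbf x+\sum_{i=1}^h\frac{\omega_i(\mathbf H\mathbf x)_i^2}{2z_i^{(k)}}\Big\}. \tag{2.1}$$

All our results hold for every choice of minimizers. Comparing the values of the subproblem at $\mathbf x^{(k+1)}$ and $\mathbf x^{(k)}$ gives

$$F_\eta(\mathbf x^{(k)})-F_\eta(\mathbf x^{(k+1)})\ge\sum_{i=1}^h\frac{\omega_i\big(z_i^{(k+1)}-z_i^{(k)}\big)^2}{2z_i^{(k)}}\ge0. \tag{2.2}$$

Since $\mathbf x^T\mathbf S\mathbf x\le F_\eta(\mathbf x)-\eta\sum_i\omega_i\le F_0(\mathbf x)$, it follows that

$$(\mathbf x^{(k)})^T\mathbf S\mathbf x^{(k)}\le F_0(\mathbf x^{(0)}),\qquad \Delta_\eta\le F_0(\mathbf x^{(0)})+2\|\mathbf S\|. \tag{2.3}$$

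**Definition 2.1.** A point $\mathbf x\in\mathcal M$ is a (componentwise) *$\varepsilon$-KKT point* of (1.1) if there are $\boldsymbol\rho,\boldsymbol\mu\in\mathbb R^h$ such that, for all $i$,

$$\|\mathcal P_{\mathbf x}(2\mathbf S\mathbf x+\mathbf H^T\boldsymbol\mu)\|\le\varepsilon,\qquad |(\mathbf H\mathbf x)_i-\rho_i|\le\varepsilon,\qquad \operatorname{dist}(\mu_i,\omega_i\,\partial|\rho_i|)\le\varepsilon .$$

This is the usual residual of splitting methods (compare [8, Eq. (2.3)]), with the last two terms measured in the maximum norm. A lower bound for it also holds for the Euclidean residual. An upper bound transfers after replacing $\varepsilon$ by $\varepsilon/\sqrt{2h+1}$.

Suppose that $\tau_1,\tau_2\le1$, $\eta=\varepsilon^{3/2}$ and $\|\nabla_{\mathcal M}F_\eta(\mathbf x)\|\le\varepsilon$. Then $\mathbf x$ is an $\varepsilon$-KKT point. Indeed, with $\mathbf r=\mathbf H\mathbf x$, take $\mu_i=\omega_ir_i/\sqrt{r_i^2+\eta^2}$, and take $\rho_i=0$ if $|r_i|\le\varepsilon$ and $\rho_i=r_i$ otherwise. Thus (1.2) yields $O(\varepsilon^{-7/2})$ iterations for bounded data. Theorem 4.1 will show that $\eta$ cannot be taken of larger order.

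The next result does better by working with the majorization error in (2.2), a standard device for surrogate methods [15], one row at a time.

**Theorem 2.1.** *Let $\tau_1,\tau_2\le1$, $\varepsilon>0$ and $\eta=\varepsilon^{3/2}$. In any run of AMQ, at most $8\Delta_\eta\varepsilon^{-3}$ of the iterates $\mathbf x^{(k)}$, $k\ge1$, fail to be $\varepsilon$-KKT points.*

*Proof.* Suppose that $\mathbf x^{(k+1)}$ fails. With $\mu_i=\omega_i(\mathbf H\mathbf x^{(k+1)})_i/z_i^{(k)}$, optimality in (2.1) makes the first residual in Definition 2.1 zero. Hence there is a row $i$ for which no $\rho_i$ satisfies the other two conditions. For this row, write

$$\omega=\omega_i,\qquad z=z_i^{(k)},\qquad z'=z_i^{(k+1)},\qquad r=|(\mathbf H\mathbf x^{(k+1)})_i|,\qquad \kappa=|r/z-1|.$$

Since $\rho_i=0$ fails, either $r>z$ or $\varepsilon<r\le z$. Since $\rho_i=(\mathbf H\mathbf x^{(k+1)})_i$ fails, $\omega\kappa>\varepsilon$, and so $\kappa>\varepsilon$.

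If $r>z$, then $z'/z=\sqrt{(1+\kappa)^2+\eta^2/z^2}$. As $\eta\le z$, the number $z'/z-1$ is at least $\kappa$ and at least $\eta^2/(3z^2)$. Therefore

$$\frac{\omega(z'-z)^2}{2z}\ge\frac{\omega z}{2}\,\kappa^{3/2}\Big(\frac{\eta^2}{3z^2}\Big)^{1/2}\ge\frac{\varepsilon^{3/2}\eta}{4}=\frac{\varepsilon^3}{4}.$$

If $\varepsilon<r\le z$, then $z'\le r+\eta^2/(2r)\le r+\varepsilon^2/2$, while $z-r=z\kappa>\varepsilon^2$. Thus $z-z'\ge z\kappa/2$, and

$$\frac{\omega(z'-z)^2}{2z}\ge\frac{\omega z\kappa^2}{8}\ge\frac{\varepsilon^3}8.$$

By (2.2), each failure decreases $F_\eta$ by at least $\varepsilon^3/8$. □

## 3. The gear train

### 3.1. A single wheel

Let $m=64$. A *wheel* is a vector $\boldsymbol\xi\in[-1,1]^m$, extended to all integer indices by $\xi_{i+m}=-\xi_i$.

For $p\in\mathbb Z$, let $\boldsymbol\sigma^p$ be the vertex with $\sigma^p_i=1$ for $p-m<i\le p$. These are the states of a twisted ring (Johnson) counter. Passing from $\boldsymbol\sigma^{p-1}$ to $\boldsymbol\sigma^p$ changes only the coordinate $\xi_p$, from $-1$ to $1$, and $\boldsymbol\sigma^{p+m}=-\boldsymbol\sigma^p$. Consequently, any $m$ consecutive vectors $\boldsymbol\sigma^p$ form a basis of $\mathbb R^m$.

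For $i\in\mathbb Z$, let $\partial_i$ be the derivative with respect to $\xi_i$, that is, in the direction $(\boldsymbol\sigma^i-\boldsymbol\sigma^{i-1})/2$. Define

$$V(\boldsymbol\xi)=m-2-\sum_{i=1}^m\xi_i\xi_{i+1},\qquad\text{so that}\qquad \partial_iV=-\xi_{i-1}-\xi_{i+1}.$$

A wheel *has position $p$* if $\xi_i\ge0$ for $p-m<i\le p$. In that case we put

$$u_l=1-\xi_{p-m+l}\in[0,1]\quad(1\le l\le m),\qquad U=\max_{1<l<m}u_l,$$

and call the indices $p-m+l$ with $1<l<m$ *interior*. Note that

$$\xi_p=1-u_m,\quad \xi_{p+1}=u_1-1,\quad \partial_pV=u_{m-1}-u_1,\quad \partial_{p+1}V=u_m-u_2. \tag{3.1}$$

**Lemma 3.1.** *Suppose that $\boldsymbol\xi$ has position $p$ and $V(\boldsymbol\xi)\le1/16$. Then:*

*(a) $U+u_1u_m\le V\le2mU+u_1u_m$.*

*(b) $\partial_iV\le-1/2$ at every interior index $i$.*

*(c) $\sum_{i=1}^m(1-|\xi_i|)(\partial_iV)^2\ge cV^{3/2}$.*

*(d) In the maximum norm, $\boldsymbol\xi$ is within $U$ of $\operatorname{conv}\{\boldsymbol\sigma^{p-1},\boldsymbol\sigma^p,\boldsymbol\sigma^{p+1}\}$.*

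*Proof.* Part (a) follows from the expansion

$$V=u_1u_m+u_2(1-u_1)+u_{m-1}(1-u_m)+\sum_{l=2}^{m-2}(u_l+u_{l+1}-u_lu_{l+1}).$$

In particular, $U\le1/16$. Both neighbors of an interior coordinate are nonnegative, and one of them is at least $1-U$. This gives (b).

By (b), (3.1) and the inequality $(x-y)^2\ge x^2/2-y^2$, the sum in (c) is at least

$$\frac U4+u_1(u_m-u_2)^2+u_m(u_1-u_{m-1})^2\ge\frac U4-2U^2+\frac{u_1u_m(u_1+u_m)}2\ge\frac U8+(u_1u_m)^{3/2}.$$

Together with (a), this proves (c). Finally, setting the interior coordinates to $1$ gives the point $\boldsymbol\sigma^p+\frac{u_1}2(\boldsymbol\sigma^{p+1}-\boldsymbol\sigma^p)+\frac{u_m}2(\boldsymbol\sigma^{p-1}-\boldsymbol\sigma^p)$, which proves (d). □

### 3.2. Coupling the wheels

From now on, $\boldsymbol\xi=(\boldsymbol\xi^0,\dots,\boldsymbol\xi^n)$ consists of $n+1\ge2$ wheels. Wheel $j$ will drive wheel $j-1$ at three times its own speed. Given $e_0>0$, set

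$$e_j=3^je_0,\qquad \delta_j=\tfrac1{10}\big(\tfrac45\big)^{\min\{j,n-j\}},\qquad \gamma_j=\sum_{l<j}\delta_l\in[0,1].$$

Informally, $\delta_j$ is the share of the driving force that is spent on wheel $j$. Define also

$$\phi(p,q)=3\lfloor p/2\rfloor-\lceil q/2\rceil,\qquad \pi(t)=\max\{|t|-4,0\}.$$

Then $0\le3p-q-2\phi(p,q)\le4$.

**Lemma 3.2.** *For $1\le j\le n$ there is a bilinear form $B_j$, with coefficients bounded by $C$, such that*

$$B_j(\boldsymbol\sigma^p,\boldsymbol\sigma^q)=\pi(\phi(p,q))+\gamma_j(3p-q)\qquad\text{whenever }|\phi(p,q)|\le15. \tag{3.2}$$

*Proof.* For $(p,q)$ in the strip $|\phi|\le15$ and $k,l\in\mathbb Z$, assign to $(p+km,q+lm)$ the right-hand side of (3.2) multiplied by $(-1)^{k+l}$. Assign zero to all remaining pairs.

Such a translation changes $\phi$ by $32(3k-l)$, so it joins two points of the strip only if $l=3k$. In that case the sign is positive and the right-hand side of (3.2) is unchanged. The assignment is therefore consistent. It is bounded by $45$ in absolute value, and it changes sign when either argument is shifted by $m$. Define $B_j$ by these values on the basis $\boldsymbol\sigma^1,\dots,\boldsymbol\sigma^m$. □

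Let $\ell$ be the linear form with $\ell(\boldsymbol\sigma^p)=p$ for $-31\le p\le32$. The *gear train* is the quadratic polynomial

$$E(\boldsymbol\xi)=\sum_{j=0}^ne_jV(\boldsymbol\xi^j)+\beta\sum_{j=1}^ne_jB_j(\boldsymbol\xi^j,\boldsymbol\xi^{j-1})-3\beta\gamma_{n+1}e_n\ell(\boldsymbol\xi^n). \tag{3.3}$$

We write its normalized derivatives as

$$f_i^j(\boldsymbol\xi)\equiv\frac1{e_j}\frac{\partial E}{\partial\xi_i^j}=\partial_iV(\boldsymbol\xi^j)+\beta g_i^j(\boldsymbol\xi).$$

Each $g_i^j$ is an affine function of the adjacent wheels with bounded coefficients. Thus $|f_i^j|,|g_i^j|\le C$ on the cube.

When the wheels have positions $p_0,\dots,p_n$, we write $\phi_j=\phi(p_j,p_{j-1})$. We denote by $U_j$ the value of $U$ for wheel $j$, with $U_{-1}=U_{n+1}=0$.

**Lemma 3.3.** *Suppose that all wheels have positions and satisfy $V\le1/16$, that $|\phi_l|\le11$ for all $l$, and that $|p_n|\le20$. Then, for $i\in\{p_j,p_j+1\}$,*

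$$2g_i^j=-3\delta_j+D^-+3D^++O(U_{j-1}+U_{j+1}), \tag{3.4}$$

*where:*

- *$D^-$ is a convex combination of the numbers $\pi(\phi(i,q))-\pi(\phi(i-1,q))$ with $|q-p_{j-1}|\le1$, and $D^-=0$ if $j=0$;*
- *$D^+$ is a convex combination of the numbers $\pi(\phi(p,i))-\pi(\phi(p,i-1))$ with $|p-p_{j+1}|\le1$, and $D^+=0$ if $j=n$.*

*In particular, $D^-=0$ for odd $i$, and $D^+=0$ for even $i$.*

*Proof.* Replace the adjacent wheels by the convex combinations from Lemma 3.1(d). This produces the error term. Every index that now occurs is within $1$ of the corresponding position, so $|\phi|\le15$ and (3.2) applies.

The form $B_j$ contributes $D^-+3\gamma_j$ to $2g_i^j$. This is also correct for $j=0$, because $\gamma_0=0$. For $j<n$, the form $B_{j+1}$ contributes $3(D^+-\gamma_{j+1})$. For $j=n$, the last term of (3.3) contributes $-3\gamma_{n+1}$. Since $\gamma_{j+1}-\gamma_j=\delta_j$, we obtain (3.4). The final assertion follows from the roundings in $\phi$. □

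The parity property lets a wheel be stopped by either neighbor without interference from the other.

We call $\boldsymbol\xi$ *engaged* if $V(\boldsymbol\xi^j)\le\beta^{5/4}$ for all $j$, and the wheels have positions with $|p_n|\le20$ and $|\phi_j|\le7$ for $1\le j\le n$. An engaged state always has a coordinate that is pushed forward and has room to move.

**Lemma 3.4** (no stationary states)**.** *If $\boldsymbol\xi$ is engaged, there are $j$ and $i\in\mathbb Z$ such that*

$$f_i^j(\boldsymbol\xi)\le-\beta^2\delta_j\qquad\text{and}\qquad1-\xi_i^j\ge\beta^2\delta_j. \tag{3.5}$$

*Proof.* If $U_j\ge\beta^2\delta_j$ for some $j$, take an interior index attaining $U_j$. By Lemma 3.1(b), $f_i^j\le-1/2+C\beta$, and (3.5) follows.

Otherwise $U_l<\beta^2\delta_l$ for all $l$. Let $j$ be the largest index with $\phi_j\le0$, or $j=0$ if there is none. Consider $i\in\{p_j,p_j+1\}$.

- If $j\ge1$, the arguments in $D^-$ satisfy $\phi(i-1,q)\le\phi(i,q)\le4$. As $\pi$ is nonincreasing on $(-\infty,4]$, we get $D^-\le0$.
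- If $j<n$, then $\phi_{j+1}\ge1$, so the arguments in $D^+$ satisfy $-3\le\phi(p,i)\le\phi(p,i-1)$. As $\pi$ is nondecreasing on $[-4,\infty)$, we get $D^+\le0$.

Adjacent numbers $\delta_l$ differ by a factor of at most $5/4$. Hence (3.4) gives $g_i^j\le-\frac32\delta_j+C\beta^2\delta_j\le-\delta_j$ for both values of $i$.

Take $i=p_j$ if wheel $j$ has $u_m\ge\beta^2\delta_j$, and $i=p_j+1$ otherwise. In either case, (3.1) shows that $1-\xi_i^j\ge\beta^2\delta_j$ and $\partial_iV\le\beta^2\delta_j$. Thus $f_i^j\le(\beta^2-\beta)\delta_j\le-\beta^2\delta_j$. □

### 3.3. An invariance property

The following proposition allows the wheels to have unrelated step sizes.

**Proposition 3.1.** *Let $0<\lambda_j\le\beta^2$ for $0\le j\le n$. Let $\boldsymbol\xi(k)$ be a sequence in the cube with $\boldsymbol\xi^j(0)=(1-\beta^2)\boldsymbol\sigma^0$ for all $j$, and suppose that*

$$\xi_i^j(k+1)-\xi_i^j(k)=-\lambda_j\Big[\theta\,\big(1-|\xi_i^j(k)|\big)\,f_i^j(\boldsymbol\xi(k+1))+\zeta\Big], \tag{3.6}$$

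*where $\theta\in[1/8,2]$ and $\zeta\in[-\beta^2,\beta^2]$ may depend on $i,j,k$. Then $\boldsymbol\xi(k)$ is engaged for all $k\le c\,3^n/\lambda_0$.*

*Proof.* In one step, each coordinate of wheel $j$ moves by at most $C\lambda_j\le C\beta^2$.

*Step 1: every wheel keeps a position and satisfies $V\le\beta^{5/4}$.* Initially the position is $0$ and $V=O(\beta^2)$. Suppose that the claim holds at time $k$. We have $f_i^j(\boldsymbol\xi(k+1))=\partial_iV(\boldsymbol\xi^j(k))+O(\beta)$. Expand the quadratic $V$, and use $x(x+y)\ge(x^2-y^2)/2$ and Lemma 3.1(c). This gives

$$V(\boldsymbol\xi^j(k+1))-V(\boldsymbol\xi^j(k))\le-\lambda_j\big(c\,V(\boldsymbol\xi^j(k))^{3/2}-C\beta^2\big).$$

If $V\ge\beta^{5/4}/2$, the right-hand side is negative, because $15/8<2$. Otherwise $V$ increases by at most $C\beta^4$. In both cases the bound on $V$ persists.

Let $p$ be the position at time $k$. By Lemma 3.1(a), the interior coordinates and at least one of $\xi_p$ and $-\xi_{p+1}$ are at least $1-\beta^{5/8}$. These coordinates keep their signs. So there are three possibilities:

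- $\xi_{p+1}$ becomes positive. The wheel *advances across* $p+1$, and its new position is $p+1$.
- $\xi_p$ becomes negative. The wheel *retreats across* $p$, and its new position is $p-1$.
- Neither happens, and we keep the position $p$.

*Step 2: a crossing cannot oppose a large force.* Suppose that wheel $j$ crosses $i$ between times $k$ and $k+1$. Then $|\xi_i^j|\le1/2$ at both times. By Lemma 3.1(a), at time $k+1$ we have $u_1\le2\beta^{5/4}$ after an advance, and $u_m\le2\beta^{5/4}$ after a retreat. In both cases, (3.1) gives $|\partial_iV|\le2\beta^{5/4}$.

The sign of the left-hand side of (3.6) shows that $f_i^j\le16\beta^2$ after an advance, and $f_i^j\ge-16\beta^2$ after a retreat. Consequently, at time $k+1$,

$$g_i^j\le C\beta^{1/4}\ \text{ after an advance},\qquad g_i^j\ge-C\beta^{1/4}\ \text{ after a retreat}. \tag{3.7}$$

*Step 3: wheel $0$ is slow.* When wheel $0$ first has position $p\ge0$, it satisfies $\xi_{p+1}=u_1-1\le-1/2$, by the initialization or by Step 2. This coordinate must become positive before position $p+1$ is reached, which takes at least $c/\lambda_0$ steps. Negative positions are treated in the same way, using $u_m$. Hence $|p_0(k)|\le C\lambda_0k$, and $|p_0(k)|\le3^n$ in the stated range of $k$.

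*Step 4: the wheels do not slip.* Initially all $\phi_j$ vanish. Suppose that $|\phi_j|\le7$ for all $j$ at a time $k$ in the stated range. Then $|3p_j-p_{j-1}|\le18$, so $|p_n|\le3^{-n}|p_0|+9\le10$. At time $k+1$ we therefore have $|p_n|\le11$ and $|\phi_j|\le11$, and Lemma 3.3 applies.

Suppose that $|\phi_j|\ge8$ at time $k+1$ for some $j$. By the definition of $\phi$, one of the following crossings has just occurred. The last two columns refer to (3.4) for the crossing wheel at time $k+1$.

| New value | Crossing | Arguments of $\pi$ | $(D^-,D^+)$ |
|---|---|---|---|
| $\phi_j\ge8$ | $j$ advances across an even $i$ | $\phi(i-1,q)=\phi(i,q)-3\ge4$ | $(3,0)$ |
| $\phi_j\ge8$ | $j-1$ retreats across an odd $i$ | $\phi(p,i)=\phi(p,i-1)-1\ge4$ | $(0,-1)$ |
| $\phi_j\le-8$ | $j$ retreats across an even $i$ | $\phi(i,q)=\phi(i-1,q)+3\le-4$ | $(-3,0)$ |
| $\phi_j\le-8$ | $j-1$ advances across an odd $i$ | $\phi(p,i-1)=\phi(p,i)+1\le-4$ | $(0,1)$ |

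By (3.4), the crossing coordinate has $g\ge1$ in both advances and $g\le-1$ in both retreats. This contradicts (3.7), and the induction is complete. □

## 4. The lower bounds

### 4.1. Embedding the gear train in the spheres

Choose $n$, $e_0$, a weight $\tau\in(0,1]$, amplitudes $\alpha_j>0$ and integers $M_j\ge1$. Put $\lambda_j=e_j/(\tau\alpha_j\sqrt{M_j})$, and assume that

$$e_j\le\alpha_j^2,\qquad\lambda_j\le\beta^2\quad(0\le j\le n),\qquad\sum_j\alpha_j^2\le\beta^2,\qquad\sum_j\frac{e_j}{\lambda_j}\le1. \tag{4.1}$$

The variables are $\mathbf a=(\mathbf y,w,s)\in\mathbb R^{m(n+1)+2}$ and $\mathbf b=(b_0,t)\in\mathbb R^2$. For $w\ne0$, the wheels are given by $\boldsymbol\xi^j=\mathbf y^j/(\alpha_jw)$. The function $w^2E(\boldsymbol\xi)$ extends to a quadratic form $Q(\mathbf y,w)$, and (3.3) gives

$$|Q(\mathbf y,w)|\le C\sum_je_j\big(\|\mathbf y^j\|^2/\alpha_j^2+w^2\big)\le C\|(\mathbf y,w)\|^2. \tag{4.2}$$

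Let $K\ge3$ be an absolute constant, fixed in Lemma 4.1. Set $\tau_1=\tau_2=\tau$ and

$$\mathbf x^T\mathbf S\mathbf x=Q(\mathbf y,w)+K(w^2-wb_0)-b_0t,\qquad\mathbf H^{\mathbf b}\mathbf b=t.$$

For each $j$ and $1\le i\le m$, the matrix $\mathbf H^{\mathbf a}$ has $M_j$ copies of each of the two rows

$$(y_i^j+\alpha_jw)/\sqrt{M_j},\qquad(y_i^j-\alpha_jw)/\sqrt{M_j}.$$

Then $\|\mathbf S\|\le C$. The columns of $\mathbf H^{\mathbf a}$ are orthogonal, and $\|\mathbf H^{\mathbf a}\|^2=2$.

The starting point has $w=1/2$, $\boldsymbol\xi^j=(1-\beta^2)\boldsymbol\sigma^0$ and $t=t_0\in[0,1/K]$. The constraints determine $s,b_0>0$. Its unsmoothed penalty is $m\sum_je_j/\lambda_j+\tau t_0\le m+1$. By (2.3), $\Delta_\eta\le C$ for all $\eta$.

Replacing an iterate by its negative changes neither the next subproblem nor any stationarity measure. We may therefore assume that $b_0\ge0$ along every run.

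**Lemma 4.1.** *If $K$ is a sufficiently large absolute constant, then for every $\eta>0$ all iterates satisfy $0.4\le w\le0.6$, $|t|\le0.1$ and $b_0\ge0.99$.*

*Proof.* On $\mathcal M$ we have

$$K(w^2-wb_0)+K/4=K(w-b_0/2)^2+Kt^2/4.$$

This quantity is at most $1$ at the starting point. By (2.3) and (4.2), it is bounded along the run by an absolute constant that does not depend on $K$. □

**Lemma 4.2.** *Suppose that*

$$\nu_j\equiv\eta\sqrt{M_j}/\alpha_j\le\beta^4\sqrt{\lambda_j}\qquad(0\le j\le n). \tag{4.3}$$

*Then every run has the following properties.*

*(a) For each fixed unit vector $\mathbf b$, the objective of every subproblem (2.1) is strictly convex in $(\mathbf y,w)$, and its unconstrained minimizer has norm at most $0.6$. All iterates satisfy $|s|\ge0.8$.*

*(b) The wheels stay in the cube and satisfy (3.6).*

*Proof.* We prove both parts by induction, together with the bound

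$$1-|\xi_i^j|\ge u_j^*\equiv4\beta\nu_j/\sqrt{\lambda_j}. \tag{4.4}$$

By (4.1) and (4.3), $4\nu_j\le u_j^*\le4\beta^5$. In particular, (4.4) holds initially.

Unprimed variables refer to the current iterate, and primed ones to the subproblem. For a coordinate $\xi=\xi_i^j$, set

$$\nu=\nu_j/w\in[\nu_j,4\nu_j],\qquad z_\pm=\sqrt{(1\pm\xi)^2+\nu^2}\le3,\qquad\psi=z_++z_-.$$

The rows of $\mathbf H^{\mathbf a}$ contribute to (2.1) the quadratic form

$$R(\mathbf y',w')=\sum_{j,i}\frac{e_j}{2\lambda_jw}\sum_\pm\frac{(y_i^{\prime j}/\alpha_j\pm w')^2}{z_\pm}\ge\frac1{3\beta^2}\sum_je_j\Big(\frac{\|\mathbf y^{\prime j}\|^2}{\alpha_j^2}+w'^2\Big).$$

By (4.2), $Q+R$ is positive definite.

Let $(\alpha_j\boldsymbol\xi^{\prime j})_j$ be the minimizer of $(Q+R)(\cdot,1)$, and let $J>0$ be the minimum value. By homogeneity, the unconstrained minimizer of the subproblem for fixed $\mathbf b'$ is

$$w'=\frac{Kb_0'}{2(K+J)},\qquad\mathbf y^{\prime j}=\alpha_jw'\boldsymbol\xi^{\prime j}. \tag{4.5}$$

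The vector $\boldsymbol\xi'$ is the unique solution of the equations

$$\frac{\xi'+1}{z_+}+\frac{\xi'-1}{z_-}=-w\lambda_jf,\qquad f=f_i^j(\boldsymbol\xi').$$

Since $z_+^2-z_-^2=4\xi$, these equations can be written in either of the forms

$$\xi'=\frac{4\xi}{\psi^2}-\frac{w\lambda_jz_+z_-}{\psi}f,\qquad\quad1\mp\xi'=\frac{z_\mp}{\psi}\big(2\pm w\lambda_jz_\pm f\big). \tag{4.6}$$

The second form shows that the fixed-point map in the first form sends the cube into itself. By Brouwer's theorem and uniqueness, $\boldsymbol\xi'$ lies in the cube.

The point (4.5) therefore has squared norm at most $(1+m\beta^2)/4\le0.36$. The variable $s$ does not occur in the objective, so this point also gives the minimum over the sphere. This proves (a), and shows that $\boldsymbol\xi'$ is the next state of the wheels.

For (b), assume by symmetry that $\xi\ge0$, and put $u=1-\xi$. By (4.4), $u\ge\nu$, so $u\le z_-\le\sqrt2u$. Also $1/2\le z_+/\psi\le1$. Hence $\theta=wz_+z_-/(\psi u)$ lies in $[1/8,2]$. Moreover, $\psi\ge2$, and

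$$\Big|\xi-\frac{4\xi}{\psi^2}\Big|\le\psi-2\le\frac{\nu^2}u\le\frac{16\nu_j^2}{u_j^*}\le4\beta^3\lambda_j. \tag{4.7}$$

Thus (4.6) has the form (3.6).

It remains to verify (4.4) for $\xi'$. By (3.6), $1+\xi'\ge1-C\beta^2\ge u_j^*$. By (4.6) and (4.7),

$$1-\xi'\ge(1-C\lambda_j)z_-.$$

If $u\ge2u_j^*$, the right-hand side is at least $u_j^*$. Otherwise $1\ge\nu^2/u^2\ge\lambda_j/(64\beta^2)$, so $z_-\ge u\big(1+\lambda_j/(192\beta^2)\big)$. As $\beta$ is small, this gives $1-\xi'\ge u\ge u_j^*$. □

We will use one more observation. If the $s$-component of a vector $\mathbf c$ is zero, then each of its other components $c_l$ in the $\mathbf a$-block satisfies

$$\|\mathcal P_{\mathbf x}\mathbf c\|\ge|s|\,|c_l|. \tag{4.8}$$

To see this, take the inner product with the tangent vector that has entry $s$ in place $l$, entry $-a_l$ in the place of $s$, and zeros elsewhere.

When applying Lemma 3.4 below, we assume that $1\le i\le m$. Indices matter only modulo $2m$, and the case $m<i\le2m$ is the mirror image, with the roles of the two rows exchanged.

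### 4.2. The nonsmooth problem

The gear train defeats small values of $\eta$. The variable $t$ defeats large ones.

**Theorem 4.1.** *There are absolute constants $c',C',\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there are an instance of (1.1) and a starting point with*

$$\tau_1=\tau_2=1,\quad\|\mathbf S\|\le1,\quad\|\mathbf H\|\le1,\quad\sup_{\eta>0}\Delta_\eta\le1,\quad d_1+d_2+h\le C'\log(1/\varepsilon),$$

*such that, for every fixed $\eta>0$ and every run of AMQ, no iterate $\mathbf x^{(k)}$ with $k\le c'\varepsilon^{-3}$ is an $\varepsilon$-KKT point. If $\eta\ge C'\varepsilon^{3/2}$, no iterate at all is an $\varepsilon$-KKT point.*

*Proof.* It suffices to prove the theorem with an absolute constant $C_1\ge1$ in place of the three upper bounds $1$. Indeed, dividing $\mathbf S$, $\mathbf H$ and $\eta$ by $C_1$ divides $F_\eta$ by $C_1$ and preserves the runs. An $(\varepsilon/C_1)$-KKT point of the scaled instance is an $\varepsilon$-KKT point of the original one.

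Fix a constant $A\ge100/\beta^2$ with $\beta^4A^{3/2}\ge8\sqrt K$. In Section 4.1, take

$$\tau=1,\qquad M_j=1,\qquad\alpha_j=\sqrt{e_j}=3^{j/2}A\varepsilon,\qquad t_0=2\varepsilon,$$

and let $n$ be the largest integer with $\alpha_n\le\beta^2$. For small $\varepsilon$, we have $n\ge1$ and $16K\varepsilon\le1$. Here $\lambda_j=\alpha_j$, and (4.1) follows by summing geometric series. The numbers of variables and rows are $O(n)=O(\log(1/\varepsilon))$.

*Case 1: $\eta\le8\sqrt K\varepsilon^{3/2}$.* Then $\eta\le\beta^4\alpha_j^{3/2}$, which is (4.3). By Lemma 4.2 and Proposition 3.1, the state is engaged for $k\le c3^n/\lambda_0$. The choice of $n$ gives

$$\frac{3^n}{\lambda_0}\ge\frac{\beta^4}{3A^3\varepsilon^3}.$$

Consider such an iterate, and take $j,i$ from Lemma 3.4. Since $\frac45\sqrt3>1$, we have $\delta_j\alpha_j\ge A\varepsilon/10$, and hence $w\beta^2\delta_j\alpha_j\ge4\varepsilon$. By (3.5),

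$$y_i^j-\alpha_jw=-\alpha_jw(1-\xi_i^j)\le-4\varepsilon,\qquad\frac{\partial Q}{\partial y_i^j}=w\alpha_jf_i^j\le-4\varepsilon .$$

Let $\boldsymbol\rho,\boldsymbol\mu$ satisfy the last two conditions of Definition 2.1. The multiplier of the row $y_i^j-\alpha_jw$ is then at most $-1+\varepsilon$. The multiplier of the row $y_i^j+\alpha_jw$ is at most $1+\varepsilon$. So the $y_i^j$-component of $2\mathbf S\mathbf x+\mathbf H^T\boldsymbol\mu$ is at most $-2\varepsilon$. By (4.8), the first residual is at least $1.6\varepsilon$, and the iterate is not an $\varepsilon$-KKT point.

*Case 2: $\eta\ge8\sqrt K\varepsilon^{3/2}$.* Let $\mu$ denote the multiplier of the row $t$. The component of $2\mathbf S\mathbf x+\mathbf H^T\boldsymbol\mu$ along the unit tangent $(-t,b_0)$ of the second sphere is

$$Kwt+t^2-b_0^2+b_0\mu. \tag{4.9}$$

We claim that $t\ge2\varepsilon$ at every iterate. Assume this for the current iterate, and put $z=\sqrt{t^2+\eta^2}$. Then $z^2\ge4\varepsilon^2(1+16K\varepsilon)$. Since $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$, we get $1/z\le1/(2\varepsilon)-2K$.

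At the next iterate, (4.9) vanishes for $\mu=t'/z$. That is,

$$t'\big(Kw'+t'+b_0'/z\big)=b_0'^2 .$$

By Lemma 4.1, the factor in parentheses is positive, so $t'>0$. Divide by $t'b_0'$ and use $b_0'\ge1-t'$ to obtain

$$\frac1{t'}\le1+\frac{Kw'+t'}{b_0'}+\frac1z\le K+\frac1z\le\frac1{2\varepsilon}.$$

This proves the claim.

Since $t\ge2\varepsilon$, the last two conditions of Definition 2.1 force $\mu\ge1-\varepsilon$. Then (4.9) is at least $Kwt-\varepsilon\ge(0.8K-1)\varepsilon>\varepsilon$. Hence no iterate is an $\varepsilon$-KKT point. □

### 4.3. The smooth approximation

On the class considered in the next theorem, (1.2) gives the upper bound $\sqrt{20L\Delta/(N+1)}$. The ratio $L/\Delta$ is arbitrary, so the factor $1/\eta$ in (1.2) is needed even when $\|\mathbf S\|$ is negligible compared with $L_\eta$.

**Theorem 4.2.** *There are absolute constants $c',C'>0$ with the following property. For all $\eta>0$, $L\ge\Delta>0$ and integers $N\ge1$, there are an instance of (1.1) and a starting point with*

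$$\|\mathbf S\|\le\Delta,\qquad\Delta_\eta\le\Delta,\qquad L_\eta\le L,\qquad d_1+d_2\le C'\log(N+1),$$

*such that every run of AMQ satisfies*

$$\min_{0\le k\le N}\|\nabla_{\mathcal M}F_\eta(\mathbf x^{(k)})\|\ge c'\sqrt{\frac{L\Delta}{N+1}} .$$

*No bound is asserted on the number of rows of $\mathbf H$.*

*Proof.* The substitution $(\tau_1,\tau_2,\mathbf H,\eta)\mapsto(\tau_1/\kappa,\tau_2/\kappa,\kappa\mathbf H,\kappa\eta)$, with $\kappa>0$, preserves the smoothed objective, $L_\eta$ and the runs. We may therefore choose $\eta$ freely. Multiplying $\mathbf S,\tau_1,\tau_2$ by a common factor scales the objective and preserves the runs. With $\Lambda=L/\Delta\ge1$, it thus suffices to achieve

$$\|\mathbf S\|,\ \Delta_\eta\le C',\qquad L_\eta\le C'\Lambda,\qquad\min_{k\le N}\|\nabla_{\mathcal M}F_\eta(\mathbf x^{(k)})\|\ge c'\sqrt{\Lambda/N}. \tag{4.10}$$

*Step 1: a lower bound of order $N^{-1/2}$.* Let $n\ge1$ be the least integer with $c3^n\ge N$, where $c$ is the constant of Proposition 3.1. In Section 4.1, take $t_0=0$ and

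$$e_j=\beta^43^{j-n},\quad\alpha_j=\frac{\sqrt{e_j}}{\delta_j},\quad M_j=\lceil100\cdot3^j\delta_j^2\rceil,\quad\tau=\frac{3^{-n/2}}{10},\quad\eta=\beta^8\tau .$$

Since $100\cdot3^j\delta_j^2\ge1$, we have $\beta^2/2\le\lambda_j\le\beta^2$. Furthermore,

$$\sum_j\alpha_j^2\le100\beta^4\sum_{l\ge0}\Big(\frac{25}{48}\Big)^l,\qquad\sum_j\frac{e_j}{\lambda_j}\le3\beta^2,\qquad\nu_j=\frac{\beta^8\delta_j^2}{\lambda_j}\le2\beta^6\delta_j^2 .$$

So (4.1) and (4.3) hold, and every iterate with $k\le N$ is engaged.

Take $j,i$ from Lemma 3.4. In the notation of Lemma 4.2,

$$\frac{\partial F_\eta}{\partial y_i^j}=\frac{e_j}{\alpha_j}\Big[wf_i^j+\frac1{\lambda_j}\Big(\frac{1+\xi}{z_+}-\frac{1-\xi}{z_-}\Big)\Big].$$

The inner difference is at most $\nu^2/(2(1-\xi)^2)$, which is at most $32\beta^8\delta_j^2$ by (3.5). Also $wf_i^j\le-0.4\beta^2\delta_j$. Since $\frac{16}{25}\sqrt3>1$, we obtain

$$\Big|\frac{\partial F_\eta}{\partial y_i^j}\Big|\ge\frac{\beta^2}4\delta_j^2\sqrt{e_j}\ge\frac{\beta^2\sqrt{e_0}}{400}\ge\frac{c'}{\sqrt N}. \tag{4.11}$$

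*Step 2: magnifying the gradient.* We shrink the variables by the factor $\sqrt\Lambda$, while the indefinite part of the objective acts on an unshrunk copy of them.

Write $\mathbf v=(\mathbf y,w)$ and $\mathbf x^T\mathbf S\mathbf x=\mathbf v^T\mathbf A\mathbf v+2b_0\mathbf d^T\mathbf v-b_0t$, with $\mathbf A$ symmetric. Choose an absolute constant $\Gamma\ge20(\|\mathbf A\|+\|\mathbf d\|)$. Put $\mathbf B=\Gamma\mathbf I-\mathbf A\succ\mathbf0$ and

$$W(\hat{\mathbf v},b_0)=(\Gamma\hat{\mathbf v}+b_0\mathbf d)^T\mathbf B^{-1}(\Gamma\hat{\mathbf v}+b_0\mathbf d)-\Gamma\|\hat{\mathbf v}\|^2 .$$

With $\boldsymbol\chi=\Gamma\hat{\mathbf v}+b_0\mathbf d-\mathbf B\mathbf v$, direct expansion gives

$$W(\hat{\mathbf v},b_0)+\Gamma\|\mathbf v-\hat{\mathbf v}\|^2=\mathbf v^T\mathbf A\mathbf v+2b_0\mathbf d^T\mathbf v+\boldsymbol\chi^T\mathbf B^{-1}\boldsymbol\chi. \tag{4.12}$$

If $\|\mathbf v\|\le0.6$, $|b_0|\le1$ and $\boldsymbol\chi=\mathbf0$, then $\|\hat{\mathbf v}\|\le0.65$.

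Define a second instance with first block $\mathbf a=(\tilde{\mathbf v},\hat{\mathbf v},s)$, where $\mathbf v=\sqrt\Lambda\,\tilde{\mathbf v}$. Its quadratic part is the left-hand side of (4.12) minus $b_0t$. Its rows are the same functions of $\mathbf v$ and $t$ as before. It starts from the same $(\mathbf v,\mathbf b)$, with $\boldsymbol\chi=\mathbf0$.

We claim that every run has $\boldsymbol\chi=\mathbf0$ and $|s|\ge0.4$, and that its pairs $(\mathbf v,\mathbf b)$ are those of a run of the first instance. Assume this up to the current iterate. By (4.12), the objectives of the two subproblems differ by $\boldsymbol\chi^T\mathbf B^{-1}\boldsymbol\chi$. For each fixed $\mathbf b$, the unconstrained minimizer of the second therefore has $\boldsymbol\chi=\mathbf0$ and the vector $\mathbf v$ of Lemma 4.2(a). It is feasible with $|s|\ge0.4$, because $0.6^2+0.65^2<1-0.4^2$. The two minimum values agree for every $\mathbf b$, so the optimal vectors $\mathbf b$ agree as well. This proves the claim.

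The last term of (4.12) has zero gradient where $\boldsymbol\chi=\mathbf0$. Hence, at the iterates, derivatives with respect to $\tilde{\mathbf v}$ are $\sqrt\Lambda$ times those of the first instance with respect to $\mathbf v$. By (4.11) and (4.8), every run of the second instance satisfies the gradient bound in (4.10).

*Step 3: moving the large quadratic term into the penalty.* Choose the matrix $\mathbf G$ with $\mathbf G\mathbf a=\sqrt{2\eta\Gamma/\tau}\,(\sqrt\Lambda\,\tilde{\mathbf v}-\hat{\mathbf v})$. Then

$$\Gamma\|\mathbf v-\hat{\mathbf v}\|^2=\frac\tau{2\eta}\|\mathbf G\mathbf a\|^2,\qquad\frac{\tau\|\mathbf G\|^2}\eta=2\Gamma(\Lambda+1).$$

Form a third instance by deleting this term from the quadratic part and appending $M$ copies of $\mathbf G/\sqrt M$ to $\mathbf H^{\mathbf a}$. For every $M$,

$$\|\mathbf S\|\le C,\qquad L_\eta\le2\beta^{-8}\Lambda+2\Gamma(\Lambda+1).$$

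Up to an additive constant, the new rows contribute to the objective the function

$$\tau M\sum_l\Big(\sqrt{(\mathbf G\mathbf a)_l^2/M+\eta^2}-\eta\Big)\le\frac\tau{2\eta}\|\mathbf G\mathbf a\|^2 .$$

Hence $F_\eta-\eta\sum_i\omega_i$ is at most $C$ at the starting point. It is at least $-2\|\mathbf S\|$ everywhere on $\mathcal M$, so $\Delta_\eta\le C$.

As $M\to\infty$, the weights $z_i$ of the new rows tend to $\eta$, uniformly on $\mathcal M$. Consequently, the gradient of the objective and the matrix of the subproblem (2.1), regarded as functions of the current point, converge uniformly to those of the second instance. The limit functions are continuous.

Suppose that, for infinitely many $M$, some run has a gradient norm below half the bound of Step 2 at some $k\le N$. Pass to a subsequence along which $k$ is constant and the first $N$ iterates converge. Limits of subproblem minimizers are minimizers of the limiting subproblems. The limit points thus begin a run of the second instance that violates Step 2, a contradiction. Hence (4.10) holds for all sufficiently large $M$. □

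## 5. Discussion

Theorems 2.1, 4.1 and 4.2 show how far the guarantee of [1] can be improved on the general model. As a bound on the gradient of the smoothed objective, over the class of Theorem 4.2, it can gain only a constant factor. As a bound for componentwise $\varepsilon$-KKT points with normalized data, it gains exactly a factor of order $\varepsilon^{-1/2}$, and $\eta=\varepsilon^{3/2}$ is an optimal fixed choice. Thus, despite solving its subproblems globally, AMQ has the exponent $3$ that is familiar from gradient methods with Moreau smoothing.

The method and both stationarity measures are invariant under orthogonal changes of variables within each block. The lower bounds can therefore be realized from any prescribed starting point, including the normalized all-ones vectors used in the experiments of [1]. Their constants are very small and have not been optimized, so they do not conflict with the good performance reported there.

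Our instances have a nonzero diagonal block in $\mathbf S$ and more penalty rows than variables. We have not shown that the lower bounds persist for the sparse CCA and SVD subclasses, or when $\eta$ varies during the run.
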